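\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\rcs}{\rho_{\mathrm{cs}}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Goodness-of-Fit Tests for Interval-Censored Data:\\ Regular Functionals Suffice for Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
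With interval-censored data, the distribution of an event time typically cannot be estimated at the parametric rate. Escanciano and de U\~na-\'Alvarez (2026) proposed to test its fit without estimating it, through a maximum mean discrepancy (MMD) over regular functionals, and left the choice of kernel open. We show that this approach gives up almost nothing. For every distribution of the inspection times and every sample size, a suitable MMD test is minimax optimal among all tests, up to one logarithmic factor, against all distributions separated from the null in $L_1$. There is no smoothness condition on the alternatives, no regularity condition on the design, and no bound on the number of inspections. A variational formula gives the optimal separation radius within the same factor. For current status data the logarithm disappears and the formula is explicit. When the number of inspections is bounded, the kernels can be computed from the recorded inspection times by semidefinite programming, and not knowing their distribution costs only further logarithms. The tests are valid in finite samples and extend to parametric null hypotheses. In some designs with two inspections, fit can be tested at a nearly parametric rate although every estimator converges polynomially more slowly.
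\end{abstract}

\section{Introduction}\label{sec:intro}

In many studies an event time $X$ is never seen directly. Each subject is inspected at finitely many times, and the record shows only between which two inspections the event occurred. We consider the goodness-of-fit (GOF) hypothesis $\mathcal H_0:F=F_0$ for the cumulative distribution function (cdf) $F$ of $X$, as well as its composite version $F\in\{F_\theta:\theta\in\Theta\}$.

The classical approach compares the null with the nonparametric maximum likelihood estimator (NPMLE), which converges slowly in this setting \citep{GW1992}. \citet{EdU2026} avoid the NPMLE. They use moments that are estimable at rate $n^{-1/2}$ and aggregate them over the unit ball of a reproducing kernel Hilbert space (RKHS), which gives a maximum mean discrepancy (MMD). Their theory concerns a fixed kernel and alternatives that approach the null from a fixed direction. It does not say how much power is lost by using only such statistics, and they list the choice of kernel as an open problem.

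This paper answers both questions for interval censoring. Whatever the design, a suitable MMD test detects every departure from the null whose $L_1$ size exceeds, by a logarithmic factor, the smallest size that any test can detect uniformly.

\subsection{Motivation through two designs}

\paragraph{Current status data.}
Suppose that each subject is inspected once, and that both $F_0$ and the inspection time are uniform on $(0,1)$. The alternative $F(x)=x+(2\pi m)^{-1}\sin(2\pi mx)$ lies at $L_1$ distance of order $1/m$ from the null. It moves the score process indexed by indicator functions by only $O(m^{-2})$, which is below the sampling noise once the distance is $o(n^{-1/4})$. The NPMLE has error of order $n^{-1/3}$. The optimal testing radius is $n^{-2/5}$, and an MMD test with the right kernel attains it.

\paragraph{Two inspections.}
A subject inspected at $U<V$ gives information on the increment $F(V)-F(U)$. The design thus defines a weighted graph on the time axis, and nothing forces this graph to be regular or local. There is in general no bandwidth or basis around which to build a test. Moreover, an alternative may put a large mass in a very short interval, so likelihood ratios are unbounded. The graph matters: if close inspections are frequent enough, the testing radius is $n^{-1/2}$ up to a logarithm, while estimation remains polynomially slower.

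\subsection{Methodological overview}

\paragraph{The kernel as the solution of a game.}
We choose the kernel to maximize, in the worst case over alternatives, the mean of the statistic minus a variance penalty. If the value of this game is small, the minimax theorem gives a prior on alternatives that defeats every kernel. This does not yet show that the testing problem is hard. Only second moments of the prior are controlled, so other statistics might detect it easily.

\paragraph{From a prior to a hypercube.}
The main step converts this prior into one that no test can detect. We average $F-F_0$ against its own sign at each point of a grid. From the resulting functions we select a subfamily and keep the amount by which each member exceeds all the others. These excesses have disjoint supports, and we give them independent random signs. Since the likelihood depends on $F$ only through increments, taking pointwise maxima does not destroy the control of the information. The selection costs one logarithm.

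\subsection{Contributions}

\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item \textbf{Optimality for every design.} Theorem~\ref{thm:main} shows that MMD tests are minimax optimal up to a factor $\log n$ against unrestricted alternatives. For randomly drawn inspection times its constants do not depend on the design.
\item \textbf{A formula for the radius.} The same theorem identifies the minimax radius, within that factor, with the size of the largest hypercube of alternatives that satisfies an information constraint.
\item \textbf{A data-driven kernel.} With boundedly many inspections per subject, the kernels solve semidefinite programs built from the recorded inspection times (Proposition~\ref{prop:sdp}). The test matches, up to logarithms, the best test that knows their distribution (Theorem~\ref{thm:unknown}).
\item \textbf{Sharp results in leading designs.} Theorem~\ref{thm:cs} determines the radius for current status data, with arbitrary inspection times, up to constants that depend only on the error level. Proposition~\ref{prop:two} gives a phase transition for two inspections.
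\end{enumerate}

\subsection{Relation to existing work}

The paper connects three literatures. The first is GOF testing with interval-censored data. \citet{Ren2003} uses the NPMLE, \citet{KoulYi2006} use a marked empirical process for current status data, and \citet{EdU2026} introduce the conditional scores and RKHS aggregation that we adopt. These papers do not study uniform power. We know of no earlier result that determines the separation radius for an arbitrary inspection design.

The second is minimax testing. Quadratic statistics and priors with independent signs are Ingster's tools, and $2/5$ is his exponent for smoothness one; see \citet{IS2003}. Optimal rates are known for indirect observations under smoothness and spectral conditions \citep{Butucea2007,ISS2012}, and for kernel tests with complete data \citep{BLY2021,Schrab2023,HS2026}. In our problem there is no spectral condition and the alternatives are merely monotone. For spatially inhomogeneous alternatives, quadratic tests can have the wrong rate \citep{LS1999}. The closest results in spirit are the instance-optimal theorems of \citet{VV2017} and \citet{BW2019}, in which the null varies and the data are complete.

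The third supplies techniques. Convex duality has been used to match procedures with lower bounds for linear functionals and convex hypotheses \citep{DL1991,GJN2015,PW2019}. Our alternative is not convex, which is why the conversion step is needed. The idea of obtaining disjointly supported functions by assigning each point to the largest member of a family comes from work on higher-order Cheeger inequalities \citep{LRTV2012}; see also \citet{LOT2014}. The semidefinite program is a moment relaxation in the sense of \citet{Lasserre2001}.

\subsection{Organization}

Section~\ref{sec:setup} defines the model, the statistic and the hypercube radius. Section~\ref{sec:general} states the general results, Section~\ref{sec:examples} treats the two leading designs, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\section{Setup and conditional score process}\label{sec:setup}

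\subsection{A general interval-censoring model}

Let $X$ take values in an open interval on which $F_0$ increases continuously and strictly from $0$ to $1$. After applying $F_0$ to all times, we may assume that this interval is $(0,1)$ and that $F_0(x)=x$. Let $\mathcal F$ be the set of \emph{all} cdfs of laws on $(0,1)$. For a function $f$ on $[0,1]$ and an interval $I=(x,y]$, write $f(I)=f(y)-f(x)$. We put $\Delta=F-F_0$ and
\[
d(F,F_0)=\int|F-F_0|\,dF_0=\int_0^1|\Delta(x)|\,dx .
\]
This is the Wasserstein distance between the law of $F_0(X)$ and the uniform law. It is always less than $1/2$.

There are $n\ge4$ subjects, with iid event times $X_i\sim F$. Subject $i$ has a \emph{schedule} $W_i$, a finite subset of $(0,1)$, which cuts $(0,1]$ into a set $\mathcal C(W_i)$ of \emph{cells} $(x,y]$. The schedules are independent of the event times. We observe $Z_i=(W_i,I_i)$, where $I_i$ is the cell containing $X_i$. We consider two kinds of design.

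\medskip\noindent\textbf{Assumption D1 (Random design).} The $W_i$ are iid with an arbitrary law $G$. Put $\kappa=1$.

\medskip\noindent\textbf{Assumption D2 (Fixed design).} The $W_i$ are arbitrary fixed sets with at most $k$ points each, where $k\ge1$. Put $\kappa=k$.

\medskip
Assumption D1 is the mixed-case model of \citet{SY2000}. It includes grouped data. It also includes right-censored and doubly censored times that are measured to any finite precision and whose censoring times are recorded. Assumption D2 arises by conditioning on the schedules.

For a set $A$ of intervals, let $\nu_i(A)$ be the expected number of cells of $W_i$ that belong to $A$, and let $\nu=\sum_i\nu_i$. The law of $I_i$ is $F(I)\nu_i(dI)$, so $\int F(I)\,d\nu=n$ for every $F\in\mathcal F$.

Fix $\alpha\in(0,1/4]$. The \emph{minimax radius} $\eps^*$ is the infimum of those $\eps$ for which some test has level $\alpha$ and power at least $1-\alpha$ against every $F\in\mathcal F$ with $d(F,F_0)\ge\eps$. The test may be randomized and may use the design. Unless stated otherwise, $C,C_0,C_1,C_2\ge1$ are absolute constants, and $C$ may change from line to line.

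\subsection{Regular moments, RKHS aggregation, and calibration}

For a bounded function $\varphi$ on the set of intervals, the conditional score of \citet{EdU2026} is
\[
g_\varphi(Z)=\varphi(I)-\sum_{J\in\mathcal C(W)}\varphi(J)F_0(J).
\]
Its mean is a regular functional that vanishes under $\mathcal H_0$ in every design.

Let $\mathcal K$ be the set of kernels $K(I,J)=\langle\xi(I),\xi(J)\rangle$, where $\xi$ is a measurable map into the unit ball of $\ell_2$. Put $a(Z)=\xi(I)-\sum_{J\in\mathcal C(W)}\xi(J)F_0(J)$. The supremum of $\{\sum_ig_\varphi(Z_i)\}^2$ over the unit ball of the RKHS of $K$ equals $\|\sum_ia(Z_i)\|^2$. We delete the diagonal and use
\[
T_K=\sum_{i\ne j}\langle a(Z_i),a(Z_j)\rangle .
\]
Given the schedules, the null law of $T_K$ is known. It is obtained by drawing event times from $F_0$ and censoring them with the same schedules. The \emph{MMD test} with kernel $K$ and level $\alpha'$ rejects when $T_K$ exceeds its conditional $(1-\alpha')$-quantile. Its rejection probability under $\mathcal H_0$ is at most $\alpha'$ for all schedules.

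\begin{example}[Current status data]\label{ex:cs}
If $W=\{c\}$, then
\[
g_\varphi(Z)=\{\varphi((0,c])-\varphi((c,1])\}\,\{\1(X\le c)-F_0(c)\}.
\]
Thus $T_K$ is a kernel-weighted sum of products of residuals. $\square$
\end{example}

\subsection{The hypercube radius}

A \emph{hypercube} is a tuple $(B,\phi_1,\dots,\phi_m)$, $m\ge0$, with two properties.
\begin{enumerate}[label=(H\arabic*)]
\item $B\in\mathcal F$ and $B(I)\ge F_0(I)/2$ for every interval $I$.
\item The $\phi_l$ are nonnegative functions on $[0,1]$ that vanish at $0$ and $1$. At each point at most one of them is nonzero, and $\sum_l|\phi_l(I)|\le B(I)$ for every interval $I$.
\end{enumerate}
Its vertices $B+\sum_l\pm\phi_l$ belong to $\mathcal F$. The Fisher information at $B$ in the direction $f$ is
\[
\En_B(f)=\int\frac{f(I)^2}{B(I)}\,\nu(dI).
\]
Define
\[
\text{size}=d(B,F_0)+\sum_l\int_0^1\phi_l,\qquad
\text{cost}=\max\Big\{\En_B(B-F_0),\ \Big(\sum_l\En_B(\phi_l)^2\Big)^{1/2}\Big\}.
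\]
The \emph{hypercube radius} $\rho=\rho(\nu)$ is the supremum of the sizes of hypercubes with cost at most one.

\begin{lemma}\label{lem:scale}
For $0<t\le1$, replacing $(B,\phi_l)$ by $(F_0+t(B-F_0),t\phi_l)$ gives a hypercube with $t$ times the size and at most $t$ times the cost. Hence every hypercube has $\mathrm{size}\le\rho\max(1,\mathrm{cost})$. Moreover, $\rho\ge1/(4\sqrt n)$.
\end{lemma}

\section{General results}\label{sec:general}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumption D1 or D2 hold.
\begin{enumerate}[label=(\roman*)]
\item $\eps^*\ge\rho/60$.
\item There is a test of level $\alpha$ with power at least $1-\alpha$ against every $F\in\mathcal F$ such that
\[
d(F,F_0)\ge C\kappa\,\rho\,\log n\,\log(1/\alpha).
\]
Under D1 it is an MMD test with one kernel. Under D2 it is a Bonferroni combination of $O(\log n)$ MMD tests.
\end{enumerate}
\end{theorem}

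For fixed $\alpha$ and any $G$, the minimax radius, the radius of the best MMD test and $\rho$ therefore agree within a factor $C\log n$. The alternatives may be discrete or singular, and the design may change with $n$.

\subsection{Choice of the kernel}

Let $\delta_i=E_Fa(Z_i)=\int\xi(I)\Delta(I)\,\nu_i(dI)$, and define
\begin{gather*}
q_F=\Big\|\sum_i\delta_i\Big\|^2,\qquad b_F=\sum_i\|\delta_i\|^2,\\
v_F=\iint K(I,J)^2\,(F+F_0)(I)\,(F+F_0)(J)\,\nu(dI)\,\nu(dJ).
\end{gather*}
Then $E_FT_K=q_F-b_F$, and $v_F$ controls the fluctuations. Since $q_F$ and $b_F$ are linear in $K$, the criterion
\[
\Psi(K,F)=q_F-2b_F-v_F/96
\]
is concave in $K$.

\begin{lemma}\label{lem:power}
There is a constant $C_1$ with the following property. If $u\ge1$ and $\Psi(K,F)\ge25(C_1u)^2$, then the MMD test with kernel $K$ and any level $\alpha'\ge e^{-u}$ has power at least $1-2e^{-u}$ against $F$.
\end{lemma}

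For $0<\eps<1/2$, let $\mathcal A_\eps=\{F:d(F,F_0)\ge\eps\}$ under D1, and let $\mathcal A_\eps=\{F:\eps\le d(F,F_0)\le2\eps\}$ under D2. The next result is the core of the paper.

\begin{proposition}\label{prop:game}
There is a constant $C_2$ such that, if $L\ge1$ and $\eps\ge C_2L\kappa\rho\log n$, then
\[
\max_{K\in\mathcal K}\ \inf_{F\in\mathcal A_\eps}\Psi(K,F)\ge25L^2 .
\]
\end{proposition}

\subsection{Computation of the test}\label{sec:comp}

Let D2 hold. The set $\mathcal A_\eps$ is not convex, but it can be replaced by a convex relaxation with the same guarantee.

Put $N=\lceil8/\eps\rceil$ and $x_l=l/N$ for $1\le l\le N$. The inspection times and the $x_l$ cut $(0,1]$ into at most $nk+N$ gaps. Let $p_j$ be the mass that $F$ gives to gap $j$, so that $\Psi(K,F)$ is a quadratic polynomial in $p$. Introduce further variables $s_1,\dots,s_N$, which stand for the signs of $\Delta(x_l)$.

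Let $\mathcal M_\eps$ be the set of linear functionals $\EE$ on polynomials of degree at most two in $(p,s)$ that are nonnegative on squares and satisfy
\begin{gather*}
\EE1=1,\quad \EE\Big(\sum_jp_j-1\Big)^2=0,\quad \EE p_jp_{j'}\ge0,\quad \EE s_l^2\le1,\quad \EE(1\pm s_l)p_j\ge0,\\
\frac1N\sum_l\EE s_l\Delta(x_l)\ge\frac{3\eps}4,\qquad
\EE\Delta(I)^2\le4\sqrt\eps\ \EE(F+F_0)(I)\quad\text{for every cell }I .
\end{gather*}
Thus $\EE$ is a positive semidefinite matrix subject to linear constraints. So is $K$, viewed as a matrix indexed by the cells. Define
\begin{equation}\label{eq:sdp}
V(\eps)=\max_{K\in\mathcal K}\ \min_{\EE\in\mathcal M_\eps}\EE\Psi(K,F).
\end{equation}
The objective is linear in $\EE$ and concave quadratic in $K$. This is a semidefinite saddle-point problem with matrices of order $O(nk+1/\eps)$.

\begin{proposition}\label{prop:sdp}
A maximizer $K_\eps$ in \eqref{eq:sdp} satisfies $\Psi(K_\eps,F)\ge V(\eps)$ for all $F\in\mathcal A_\eps$. If $L\ge1$ and $\eps\ge C_2Lk\rho\log n$, then $V(\eps)\ge25L^2$.
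\end{proposition}

\paragraph{Algorithm (the test of Theorem~\ref{thm:main} under D2).}
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item \textit{Compute the kernels:} solve \eqref{eq:sdp} for each power of two $\eps\in[1/(4\sqrt n),1/2)$.
\item \textit{Choose the first scale:} with $u=\log(2/\alpha)$, let $\eps_0$ be the smallest of these numbers such that $V(2^j\eps_0)\ge25C_1^2(u+j)^2$ whenever $j\ge0$ and $2^j\eps_0<1/2$. If there is none, accept.
\item \textit{Decide:} reject if, for one of these $j$, the MMD test with kernel $K_{2^j\eps_0}$ and level $\alpha2^{-j-1}$ rejects.
\end{enumerate}
The algorithm does not require the value of $\rho$.

\subsection{Unknown inspection law and composite nulls}

When $G$ is unknown, we apply the algorithm to the recorded schedules. By Theorem~\ref{thm:main} the test is nearly optimal given those schedules. It also competes with tests that know $G$ and need to have power only on average over the schedules.

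\begin{theorem}\label{thm:unknown}
Let D1 hold, and suppose that schedules have at most $k$ points. Let $\eps^*(G)$ be the minimax radius for known $G$, and put $\ell=\log(nk/\alpha)$. The algorithm applied to the recorded schedules has level $\alpha$. It has power at least $1-2\alpha$ against every $F\in\mathcal F$ with
\[
d(F,F_0)\ge Ck^2\ell^5\log(1/\alpha)\,\eps^*(G).
\]
\end{theorem}

Now let $\{F_\theta:\theta\in\Theta\}$ be a family of cdfs that increase continuously and strictly from $0$ to $1$ on a common open interval. Let $\rho_\theta$ be the hypercube radius for the null $F_\theta$.

\begin{corollary}\label{cor:comp}
Let D1 or D2 hold. Suppose that every $F_\theta$ is within total variation distance $\alpha/(2n)$ of some $F_{\theta'}$ with $\theta'$ in a finite set $\Theta_0\subset\Theta$. Then there is a level-$\alpha$ test of the composite null with power at least $1-\alpha$ against every $F$ such that
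\[
d(F,F_\theta)\ge C\kappa\rho_\theta\log n\,\log(|\Theta_0|/\alpha)\qquad\text{for all }\theta\in\Theta_0 .
\]
\end{corollary}

If $\Theta$ is a bounded subset of a Euclidean space and $\theta\mapsto F_\theta$ is Lipschitz in total variation, then $\log|\Theta_0|=O(\log(n/\alpha))$.

\section{Examples: current status data and two inspections}\label{sec:examples}

\subsection{Current status data}

We continue Example~\ref{ex:cs}. Let $\pi$ be the expected counting measure of the pooled inspection times. It equals $nG$ under D1 and is a sum of $n$ point masses under D2. Call an open interval $J\subset(0,1)$ \emph{interior} if its distance from $\{0,1\}$ is at least its length $|J|$. Define
\[
e(J)=|J|^2\int_J\frac{\pi(dc)}{c(1-c)},\qquad
\rcs=\sup\Big\{\sum_l|J_l|^2:\ \sum_le(J_l)^2\le1\Big\},
\]
where the supremum is over finite families of disjoint interior intervals.

\begin{theorem}\label{thm:cs}
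With one inspection per subject, under D1 or D2,
\[
\rcs/240\le\eps^*\le C\rcs\log(1/\alpha).
\]
The upper bound is attained by an MMD test under D1, and by the algorithm of Section~\ref{sec:comp} under D2.
\end{theorem}

The theorem allows gaps, atoms and clusters in the inspection times. As an illustration, consider the model $1-G=(1-F_0)^\beta$, in which a large $\beta$ means that the right tail is rarely inspected.

\begin{corollary}\label{cor:kg}
For fixed $\alpha$ and $\beta$, we have $\eps^*\asymp n^{-2/5}$ if $0<\beta<4$, and $\eps^*\asymp n^{-2/(1+\beta)}$ if $\beta>4$.
\end{corollary}

\subsection{Two inspections}

\noindent\textbf{Assumption E1.} The schedules are iid copies of $\{U,V\}$. On $0<x<y<1$, the density of $(U,V)$ is bounded above and below by positive multiples of $(y-x)^{-\beta}$, where $0\le\beta<1$.

\begin{proposition}\label{prop:two}
Under Assumption E1, with constants depending on the density,
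\[
\rho\asymp n^{-2/(5-2\beta)}\quad\text{if }0<\beta<\tfrac12,\qquad
\rho\asymp n^{-1/2}\quad\text{if }\tfrac12<\beta<1 .
\]
If $\beta=0$, then $(n\log n)^{-2/5}\lesssim\rho\lesssim n^{-2/5}$. For $0<\beta<1$, every estimator of $F$ has maximal $L_1$ risk at least of order $n^{-1/(3-\beta)}$.
\end{proposition}

Thus, for $\beta>1/2$, regular functionals detect \emph{all} alternatives at distance of order $n^{-1/2}\log n$, although $F$ cannot be estimated with nearly that accuracy.

\section{Discussion}\label{sec:disc}

Under interval censoring, no test improves on the best MMD test by more than a logarithmic factor in $L_1$ radius. The kernel must be adapted to the design, and a convex program performs this adaptation.

Several questions remain. We do not know whether the logarithm is necessary with two or more inspections, or whether the factor $k$ is necessary for fixed designs. The proof uses the $L_1$ distance in an essential way, and the tests require the whole schedule to be recorded. Corollary~\ref{cor:comp} is an upper bound only, and the constants have not been tuned for practical use.

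Truncation requires a different formulation. If the probability of being observed tends to zero somewhere, an alternative can hide half of its mass there. Uniform power is then impossible unless the alternatives are restricted.

\begin{thebibliography}{99}\small
\bibitem[Balakrishnan and Wasserman(2019)]{BW2019} S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.}, 47:1893--1927, 2019.
\bibitem[Balasubramanian et al.(2021)]{BLY2021} K. Balasubramanian, T. Li, and M. Yuan. On the optimality of kernel-embedding based goodness-of-fit tests. \emph{J. Mach. Learn. Res.}, 22(1):1--45, 2021.
\bibitem[Butucea(2007)]{Butucea2007} C. Butucea. Goodness-of-fit testing and quadratic functional estimation from indirect observations. \emph{Ann. Statist.}, 35:1907--1930, 2007.
\bibitem[Donoho and Liu(1991)]{DL1991} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19:633--667, 1991.
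\bibitem[Escanciano and de U\~na-\'Alvarez(2026)]{EdU2026} J. C. Escanciano and J. de U\~na-\'Alvarez. Goodness-of-fit tests for censored and truncated data: maximum mean discrepancy over regular functionals. arXiv:2602.08108, 2026.
\bibitem[Fan(1953)]{Fan1953} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.
\bibitem[Gin\'e et al.(2000)]{GLZ2000} E. Gin\'e, R. Lata{\l}a, and J. Zinn. Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, 13--38. Birkh\"auser, 2000.
\bibitem[Goldenshluger et al.(2015)]{GJN2015} A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. \emph{Electron. J. Stat.}, 9:1645--1712, 2015.
\bibitem[Groeneboom and Wellner(1992)]{GW1992} P. Groeneboom and J. A. Wellner. \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, 1992.
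\bibitem[Hagrass and Sriperumbudur(2026)]{HS2026} O. Hagrass and B. K. Sriperumbudur. Regularization vs.\ convolution in kernel-based hypothesis testing. arXiv:2611.06778, 2026.
\bibitem[Houdr\'e and Reynaud-Bouret(2003)]{HRB2003} C. Houdr\'e and P. Reynaud-Bouret. Exponential inequalities, with constants, for $U$-statistics of order two. In \emph{Stochastic Inequalities and Applications}, 55--69. Birkh\"auser, 2003.
\bibitem[Ingster and Suslina(2003)]{IS2003} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[Ingster et al.(2012)]{ISS2012} Yu. I. Ingster, T. Sapatinas, and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. \emph{Ann. Statist.}, 40:1524--1549, 2012.
\bibitem[Koul and Yi(2006)]{KoulYi2006} H. L. Koul and T. Yi. Goodness-of-fit testing in interval censoring case 1. \emph{Statist. Probab. Lett.}, 76:709--718, 2006.
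\bibitem[Lasserre(2001)]{Lasserre2001} J. B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11:796--817, 2001.
\bibitem[Lee et al.(2014)]{LOT2014} J. R. Lee, S. Oveis Gharan, and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM}, 61(6):37, 2014.
\bibitem[Lepski and Spokoiny(1999)]{LS1999} O. V. Lepski and V. G. Spokoiny. Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. \emph{Bernoulli}, 5:333--358, 1999.
\bibitem[Louis et al.(2012)]{LRTV2012} A. Louis, P. Raghavendra, P. Tetali, and S. Vempala. Many sparse cuts via higher eigenvalues. In \emph{Proc. 44th ACM STOC}, 1131--1140, 2012.
\bibitem[Polyanskiy and Wu(2019)]{PW2019} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
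\bibitem[Ren(2003)]{Ren2003} J.-J. Ren. Goodness of fit tests with interval censored data. \emph{Scand. J. Statist.}, 30:211--226, 2003.
\bibitem[Schick and Yu(2000)]{SY2000} A. Schick and Q. Yu. Consistency of the GMLE with mixed case interval-censored data. \emph{Scand. J. Statist.}, 27:45--55, 2000.
\bibitem[Schrab et al.(2023)]{Schrab2023} A. Schrab, I. Kim, M. Albert, B. Laurent, B. Guedj, and A. Gretton. MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.}, 24(194):1--81, 2023.
\bibitem[Tropp(2012)]{Tropp2012} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.
\bibitem[Valiant and Valiant(2017)]{VV2017} G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.}, 46:429--455, 2017.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
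\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{A concentration inequality}

We use the following inequality of \citet{GLZ2000}, in the form that follows from \citet[Theorem~3.4]{HRB2003}. Let $Z_1,\dots,Z_n$ be independent. Let $h_{ij}(z,z')=h_{ji}(z',z)$ be centered in each argument, and suppose that
\[
|h_{ij}|\le A_1,\qquad \sup_{i,z}\sum_{j\ne i}Eh_{ij}(z,Z_j)^2\le A_2^2,\qquad \sum_{i\ne j}Eh_{ij}(Z_i,Z_j)^2\le A_3^2 .
\]
Then, for $u\ge1$, with probability at least $1-6e^{-u}$,
\begin{equation}\label{eq:glz}
\Big|\sum_{i\ne j}h_{ij}(Z_i,Z_j)\Big|\le C(A_3u+A_2u^{3/2}+A_1u^2).
\end{equation}
Here the operator-norm term of the original inequality has been bounded by $A_3$.

\begin{lemma}\label{lem:conc}
For $K\in\mathcal K$, $F\in\mathcal F$ and $u\ge1$, with $P_F$-probability at least $1-e^{-u}$,
\[
|T_K-q_F+b_F|\le q_F/4+C_0(u\sqrt{v_F}+u^2).
\]
\end{lemma}

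\noindent\textsc{Proof of Lemma~\ref{lem:conc}:}
Drop the subscript $F$. Put $\zeta_i=a(Z_i)-\delta_i$ and $\delta=\sum_i\delta_i$. Then $\|\delta_i\|\le2$, $\|\zeta_i\|\le4$, and
\[
T_K-q+b=2\sum_i\langle\zeta_i,\delta-\delta_i\rangle+\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle .
\]
Let $\Gamma_i=\int\xi(I)\otimes\xi(I)\,(F+F_0)(I)\,\nu_i(dI)$. The numbers $\tr(\Gamma_i\Gamma_j)$ are nonnegative and sum to $v$. In particular, $\sum_i\Gamma_i$ has operator norm at most $\sqrt v$. Jensen's inequality gives $E\,a(Z_i)\otimes a(Z_i)\preceq2\Gamma_i$. Hence both $E\zeta_i\otimes\zeta_i$ and $\delta_i\otimes\delta_i$ are at most $2\Gamma_i$.

The variables $\langle\zeta_i,\delta-\delta_i\rangle$ are therefore bounded by $4(\sqrt q+2)$ and have total variance at most $4q\sqrt v+8v$. By Bernstein's inequality, with probability at least $1-2e^{-u}$, the first term is in absolute value at most
\[
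C\big\{(uq\sqrt v)^{1/2}+\sqrt{uv}+u\sqrt q+u\big\}\le q/4+C(u\sqrt v+u^2).
\]
For the second term, apply \eqref{eq:glz} with $A_1=16$, $A_2^2=32\sqrt v$ and $A_3^2=4v$, and note that $u^{3/2}v^{1/4}\le u\sqrt v+u^2$. Replacing $u$ by $u+\log8$ completes the proof. $\square$

\section{Proofs of general results}

\subsection{The lower bound and the power criterion}

\noindent\textsc{Proof of Lemma~\ref{lem:scale}:}
The cdf $B_t=F_0+t(B-F_0)$ satisfies (H1) and $B_t(I)\ge tB(I)$. This gives (H2) and $\En_{B_t}(tf)\le t\,\En_B(f)$. For the last claim, take $B=F_0$ and $\phi_1(x)=n^{-1/2}\min(x,1-x)$. Then $\En_B(\phi_1)\le n^{-1}\int F_0(I)\,d\nu=1$ and $\int\phi_1=1/(4\sqrt n)$. $\square$

\medskip\noindent\textsc{Proof of Theorem~\ref{thm:main}(i):}
By Lemma~\ref{lem:scale}, there is a hypercube with cost at most $1/10$ and size at least $\rho/20$. Write $P_F$ for the law of the sample. The likelihood ratio of $Z_i$ under $F$ against $B$ is $F(I_i)/B(I_i)$. Hence
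\[
1+\chi^2(P_{F_0}\|P_B)\le\exp\En_B(B-F_0)\le e^{0.1}.
\]
Let $\bar P$ be the average of $P_F$ over the vertices. Let $\sigma,\sigma'$ be independent vectors of random signs, and put $A_{ll'}=\int\phi_l(I)\phi_{l'}(I)/B(I)\,d\nu$. The increments of each $\phi_l$ over the cells of a schedule sum to zero. Using $1+x\le e^x$ for each subject, we get
\[
1+\chi^2(\bar P\|P_B)\le E\exp(\sigma^\top A\sigma').
\]
For a given $I$, at most two of the numbers $\phi_l(I)$ are nonzero. Thus $0\preceq A\preceq2\operatorname{diag}(A)$, and $\tr A^2\le4\sum_lA_{ll}^2\le0.04$. Since $\cosh x\le e^{x^2/2}$, we may replace first $\sigma$ and then $\sigma'$ by standard Gaussian vectors. The expectation is therefore at most
\[
\det(\mathrm{Id}-A^2)^{-1/2}\le(1-\tr A^2)^{-1/2}\le1.021 .
\]
Total variation is at most $\frac12\sqrt{\chi^2}$, so both $P_B$ and $\bar P$ are within total variation $1/4$ of $P_{F_0}$. As $1-2\alpha\ge1/2$, a level-$\alpha$ test has power below $1-\alpha$ at $B$ and at some vertex.

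If $d(B,F_0)\ge\rho/60$, we are done. Otherwise every vertex has distance at least $\sum_l\int\phi_l-d(B,F_0)\ge\rho/60$ from $F_0$. $\square$

\medskip\noindent\textsc{Proof of Lemma~\ref{lem:power}:}
Put $L=C_1u$. Since $v_F/96+24L^2\ge L\sqrt{v_F}$, the hypothesis gives
\begin{equation}\label{eq:sep}
q_F-2b_F\ge L\sqrt{v_F}+L^2 .
\end{equation}
Under the null, $q_{F_0}=b_{F_0}=0$ and $v_{F_0}\le4v_F$. Lemma~\ref{lem:conc} with $2u$ shows that $P_{F_0}(T_K>t)\le e^{-2u}$ for $t=4C_0(u\sqrt{v_F}+u^2)$. The law of the schedules does not depend on $F$. By Markov's inequality, the conditional critical value therefore exceeds $t$ with probability at most $e^{-u}$.

Under $F$, Lemma~\ref{lem:conc} and $b_F\le q_F/2$ give $T_K\ge q_F/4-t/4$ with probability at least $1-e^{-u}$. By \eqref{eq:sep}, this bound exceeds $t$ if $C_1>20C_0$. $\square$

\subsection{From a prior to a hypercube}\label{sec:round}

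Fix $\eps\in(0,1/2)$ and $L\ge1$. Put $N=\lceil8/\eps\rceil$ and $x_l=l/N$, so that $8\le N\eps\le9$. Let $\EE$ be expectation under a finitely supported prior on $\mathcal A_\eps$, and let $s_l\in\{-1,1\}$ be the sign of $\Delta(x_l)$. A \emph{multiplier} is one of the variables $1$, $s_l$ or $(1\pm s_l)/2$. For a multiplier $\sigma$, define
\[
B=\tfrac12\EE(F+F_0),\qquad\psi_\sigma=\tfrac12\EE[\sigma\Delta].
\]
The multiplier $1$ gives the function $B-F_0$. We shall use only the following properties.
\begin{enumerate}[label=(M\arabic*)]
\item $B$ satisfies (H1). Each $\psi_\sigma$ vanishes at $0$ and $1$, and $|\psi_\sigma(I)|\le B(I)$. If $\sigma=(1\pm s_l)/2$, then also $\psi_\sigma(I)\ge-|I|/2$.
\item $\EE1=1$, $\EE\sigma^2\le1$ for each multiplier, and $\EE$ is linear and nonnegative on squares of affine functions of $(F,s)$.
\item $N^{-1}\sum_l\EE s_l\Delta(x_l)\ge3\eps/4$.
\item Under D2, $\EE\Delta(I)^2\le8\sqrt\eps\,B(I)$ for every cell $I$.
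\end{enumerate}
The first two are immediate. Property (M3) holds because $\Delta$ has total variation at most $2$, so that $N^{-1}\sum_l|\Delta(x_l)|\ge\eps-2/N$.

For (M4), suppose that $\Delta(x)=h>0$. Then $x+h\le1$, and monotonicity of $F$ gives $\Delta(y)\ge h-(y-x)$ on $[x,x+h]$. Negative values are treated in the same way. Hence $\|\Delta\|_\infty^2\le2d(F,F_0)\le4\eps$, which gives $\Delta(I)^2\le4\sqrt\eps\,(F+F_0)(I)$.

In the next two lemmas we assume that no kernel does well on average:
\begin{equation}\label{eq:fail}
\EE\Psi(K,F)\le25L^2\qquad\text{for all }K\in\mathcal K .
\end{equation}
Put $\Lambda=200\kappa L$.

\begin{lemma}\label{lem:energy}
Assume (M1)--(M4) and \eqref{eq:fail}. For $m\le N$, multipliers $\sigma_1,\dots,\sigma_m$ and disjoint measurable sets $A_1,\dots,A_m$ of intervals,
\[
\sum_{l=1}^me_l^2\le\Lambda^2,\qquad\text{where }e_l=\int_{A_l}\frac{\psi_{\sigma_l}(I)^2}{B(I)}\,\nu(dI).
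\]
In particular, $\En_B(B-F_0)\le\Lambda$.
\end{lemma}

\noindent\textsc{Proof of Lemma~\ref{lem:energy}:}
Put $f_I=\psi_{\sigma_l}(I)/B(I)$ for $I\in A_l$, and $f_I=0$ outside these sets. Then $|f_I|\le1$. With $c_r=1/(2r^2)$, define
\[
K(I,J)=\sum_l\1_{A_l}(I)\1_{A_l}(J)\sum_{r\ge1}c_rf_I^rf_J^r .
\]
Since $\sum_rc_r\le1$, we have $K\in\mathcal K$ and $K(I,I)\le f_I^2$. The powers $r\ge2$ are included so that an alternative that inflates the variance also raises the mean.

Let $Y_{lr}=\int_{A_l}f_I^r\Delta(I)\,d\nu$. Then $q_F=\sum_{l,r}c_rY_{lr}^2$ and $\EE\sigma_lY_{l1}=2e_l$. Write $z^2=\sum_le_l^2$. The Cauchy--Schwarz inequality, which follows from (M2), gives
\begin{equation}\label{eq:qlow}
\EE q_F\ge\tfrac12\sum_l\EE Y_{l1}^2\ge2z^2 .
\end{equation}
The kernel $K^2$ has the same form as $K$, with coefficients $c_r^*=\sum_{j=1}^{r-1}c_jc_{r-j}$ for $r\ge2$. These sum to at most one, and
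\[
c_r^*=\frac1{4r^2}\sum_{j=1}^{r-1}\Big(\frac1j+\frac1{r-j}\Big)^2\le\frac2{r^2}=4c_r .
\]
Now $F+F_0=\Delta+2F_0$ and $2F_0(I)\le4B(I)$. For $r\ge2$ we therefore have $\int_{A_l}f_I^r(F+F_0)(I)\,d\nu=Y_{lr}+y_{lr}$, with constants $|y_{lr}|\le4e_l$. Consequently,
\[
\EE v_F=\sum_l\sum_{r\ge2}c_r^*\,\EE(Y_{lr}+y_{lr})^2\le8\,\EE q_F+32z^2\le24\,\EE q_F .
\]
Thus $\EE\Psi(K,F)\ge\frac34\EE q_F-2\,\EE b_F$.

Under D1, $b_F=q_F/n\le q_F/4$. Under D2, each subject has at most $k+1\le2k$ cells, so (M4) gives
\[
\EE b_F\le2k\int K(I,I)\,\EE\Delta(I)^2\,d\nu\le16k\sqrt\eps\sum_le_l\le16k\sqrt{N\eps}\,z\le48kz .
\]
In both cases, \eqref{eq:fail} and \eqref{eq:qlow} give $z^2/2-96\kappa z\le25L^2$. Hence $z\le192\kappa+8L\le\Lambda$. $\square$

\begin{lemma}\label{lem:round}
Assume (M1)--(M4) and \eqref{eq:fail}. Then $\eps\le64\Lambda H_N\rho$, where $H_m=\sum_{j=1}^m1/j$ and $H_0=0$.
\end{lemma}

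\noindent\textsc{Proof of Lemma~\ref{lem:round}:}
Write $\psi_l=\psi_{s_l}$. For $S\subset\{1,\dots,N\}$, let $\psi_S$ be the pointwise maximum of $0$ and the $\psi_l$ with $l\in S$. Put $M(S)=\int_0^1\psi_S$. By (M1) and (M3),
\[
M(\{1,\dots,N\})\ge\sum_l\int_{x_{l-1}}^{x_l}\psi_l\ge\frac1N\sum_l\big\{\psi_l(x_l)-B((x_{l-1},x_l])\big\}\ge\frac{3\eps}8-\frac1N\ge\frac\eps4 .
\]

\emph{Selection.} Put $\lambda=\eps/(8H_N)$, and choose $S$ to maximize $M(S)-\lambda H_{|S|}$. The maximum is positive, so $m=|S|\ge1$. For $l\in S$, define
\[
\phi_l=\tfrac12(\psi_S-\psi_{S\setminus\{l\}})=\tfrac12(\psi_l-\psi_{S\setminus\{l\}})_+ .
\]
These functions vanish at $0$ and $1$. Also, $\phi_l(x)>0$ only if $\psi_l(x)$ is strictly larger than every other $\psi_j(x)$ with $j\in S$, so their supports are disjoint. Comparing $S$ with $S\setminus\{l\}$ gives
\begin{equation}\label{eq:mass}
\int_0^1\phi_l\ge\frac\lambda{2m}\qquad\text{for every }l\in S .
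\end{equation}

\emph{Increments.} We claim that, for every $I=(x,y]$,
\begin{equation}\label{eq:incr}
\sum_{l\in S}|\phi_l(I)|\le\max_{l\in S}|\psi_l(I)| .
\end{equation}
Each $\phi_l$ is a $1$-Lipschitz function of the vector $(\psi_j)_{j\in S}$ in the maximum norm. This proves the claim if at most one term on the left is nonzero. Otherwise $\phi_l(x)>0$ and $\phi_j(y)>0$ for some $l\ne j$, and the left side equals
\[
\phi_l(x)+\phi_j(y)\le\tfrac12(\psi_l-\psi_j)(x)+\tfrac12(\psi_j-\psi_l)(y)=\tfrac12\{\psi_j(I)-\psi_l(I)\}.
\]
This proves \eqref{eq:incr}. Together with (M1), it gives (H2).

\emph{Information.} Assign each interval $I$ to an index $l\in S$ that maximizes $|\psi_l(I)|$, and apply Lemma~\ref{lem:energy} to the resulting partition. By \eqref{eq:incr},
\[
\sum_{l\in S}\En_B(\phi_l)\le\int\frac{\max_{l\in S}\psi_l(I)^2}{B(I)}\,d\nu=\sum_{l\in S}e_l\le\Lambda\sqrt m .
\]
Hence at least $m/2$ indices satisfy $\En_B(\phi_l)\le2\Lambda/\sqrt m$. Keep only these. With $B$ they form a hypercube of cost at most $2\Lambda$, and by \eqref{eq:mass} its size is at least $\lambda/4$. Lemma~\ref{lem:scale} gives $\lambda/4\le2\Lambda\rho$, as required. $\square$

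\subsection{The upper bounds}

We use the following case of the minimax theorem of \citet{Fan1953}. Suppose that a real function is concave and upper semicontinuous in its first argument, which ranges over a compact convex set, and affine in its second, which ranges over a convex set. Then the maximum over the first argument and the infimum over the second may be interchanged.

\medskip\noindent\textsc{Proof of Proposition~\ref{prop:game}:}
The measure $\mu(dI)=F_0(I)\nu(dI)$ is finite and equivalent to $\nu$. The set $\mathcal K$ is convex and bounded in $L_2(\mu\otimes\mu)$. To see that it is closed, let $K_j\in\mathcal K$ converge to $K$. Then $K$ is a positive Hilbert--Schmidt operator, so $K=\sum_r\xi_r\otimes\xi_r$. For every measurable $A$, Fatou's lemma gives
\[
\int_A\sum_r\xi_r^2\,d\mu=\tr(\1_AK\1_A)\le\liminf_j\tr(\1_AK_j\1_A)\le\mu(A).
\]
Thus $\sum_r\xi_r^2\le1$ almost everywhere, and $K\in\mathcal K$. It follows that $\mathcal K$ is weakly compact. By dominated convergence, $\Psi(\cdot,F)$ is norm continuous on $\mathcal K$. Being concave, it is weakly upper semicontinuous.

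If the conclusion fails, the minimax theorem gives a finitely supported prior on $\mathcal A_\eps$ that satisfies \eqref{eq:fail}. Since $\eps\ge\rho\ge1/(4\sqrt n)$, we have $H_N\le C\log n$. Lemma~\ref{lem:round} then gives $\eps\le CL\kappa\rho\log n$, a contradiction if $C_2$ is large enough. $\square$

\medskip\noindent\textsc{Proof of Proposition~\ref{prop:sdp}:}
The verification of (M3) and (M4) above shows that evaluation at any $F\in\mathcal A_\eps$ and its signs belongs to $\mathcal M_\eps$. This gives the first claim.

For $\EE\in\mathcal M_\eps$, the coefficients $\EE\{(F+F_0)(I)(F+F_0)(J)\}$ are nonnegative, so $\EE\Psi$ is concave in $K$. If $V(\eps)<25L^2$, the minimax theorem gives an $\EE\in\mathcal M_\eps$ that satisfies \eqref{eq:fail}. Define $B$ and $\psi_\sigma$ as before at the endpoints of the gaps, and interpolate linearly.

Properties (M2)--(M4) follow directly from the constraints. By the Cauchy--Schwarz inequality, $|\EE s_l|\le1$ and $\EE\sigma(\sum_jp_j-1)=0$ for every multiplier $\sigma$. With $\EE(1\pm s_l)p_j\ge0$, this gives (M1) on each gap, and hence on every interval. Lemma~\ref{lem:round} now gives the same contradiction as before. $\square$

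\medskip\noindent\textsc{Proof of Theorem~\ref{thm:main}(ii):}
Put $u=\log(2/\alpha)$, and let $\eps_1$ be the smallest power of two that is at least $C_2C_1u\kappa\rho\log n$. If $\eps_1\ge1/2$, there is nothing to prove. Under D1, combine Proposition~\ref{prop:game}, with $\eps=\eps_1$ and $L=C_1u$, and Lemma~\ref{lem:power}.

Under D2, the levels in the algorithm sum to at most $\alpha$. Since $u+j\le2^ju$, Proposition~\ref{prop:sdp} shows that $\eps_0\le\eps_1$. Any $F$ with $d(F,F_0)\ge\eps_0$ belongs to $\mathcal A_{2^j\eps_0}$ for some $j$ used by the algorithm. We have $\alpha2^{-j-1}\ge e^{-(u+j)}$. By Lemma~\ref{lem:power}, the $j$th test rejects with probability at least $1-2e^{-(u+j)}\ge1-\alpha$. $\square$

\medskip\noindent\textsc{Proof of Corollary~\ref{cor:comp}:}
For each $\theta\in\Theta_0$, take the test of Theorem~\ref{thm:main} for the null $F_\theta$, with $\alpha/(2|\Theta_0|)$ in place of $\alpha$. Reject if all these tests reject. Under any member of the family, the law of the sample is within total variation $\alpha/2$ of its law under some $\theta\in\Theta_0$. Hence the level is at most $\alpha$. A union bound gives the power. $\square$

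\subsection{Unknown inspection law}

For independent symmetric random matrices $R_i$, Theorem~3.6 of \citet{Tropp2012} gives
\[
P\Big\{\lambda_{\max}\Big(\sum_iR_i\Big)\ge u\Big\}\le e^{-u}\tr\exp\Big(\sum_i\log Ee^{R_i}\Big).
\]
Let $Y_i$ be independent matrices of order at most $M$ with $0\preceq Y_i\preceq\mathrm{Id}$. Then $\log Ee^{-Y_i}\preceq-EY_i/2$. Applying the bound to the summands $-Y_i$ and the constant summand $\sum_iEY_i/2$, we obtain
\begin{equation}\label{eq:tropp}
\sum_iEY_i\preceq2\sum_iY_i+2u\,\mathrm{Id}\qquad\text{with probability at least }1-Me^{-u}.
\end{equation}

\medskip\noindent\textsc{Proof of Theorem~\ref{thm:unknown}:}
Let $\hat\nu$ and $\hat\En$ refer to the recorded schedules. We show that the following holds with probability at least $1-\alpha$. For every $B$ satisfying (H1) and all functions $f_l$ with $\sum_l|f_l(I)|\le B(I)$ on every interval, there are $\eta_l\ge0$ such that
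\begin{equation}\label{eq:compare}
\En_B(f_l)\le32\,\hat\En_B(f_l)+\eta_l,\qquad\sum_l\eta_l\le Ck\ell^4 .
\end{equation}
This applies to the functions $\phi_l$ of a hypercube and also to the single function $B-F_0$. By Lemma~\ref{lem:scale}, it implies $\rho(\hat\nu)\le Ck\ell^4\rho(\nu)$. The theorem then follows from Theorem~\ref{thm:main}(ii) for $\hat\nu$ and Theorem~\ref{thm:main}(i) for $\nu$.

\emph{Step 1: rounding.} Choose a deterministic grid with $M$ gaps such that each open gap contains at most one inspection in expectation. We can take $M$ to be a power of two with $2\le M\le4nk$. The number of subjects inspected in an open gap is binomial with mean at most one. Hence, with probability at least $1-\alpha/2$, every open gap contains at most $Ck\ell$ recorded inspections.

Round every inspection time up to the grid and discard empty cells. On the convex cone $\{(w,b):\|w\|_1\le b\}$, with $0/0=0$, differentiation shows that
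\[
\sum_l|w_l^2/b-\tilde w_l^2/\tilde b|\le2\|w-\tilde w\|_1+|b-\tilde b| .
\]
Each inspection is an endpoint of two cells, and the $B$-masses of the gaps sum to one. Rounding therefore changes the vector $(\En_B(f_l))_l$ by at most $6$ in $\ell_1$ norm, and the vector $(\hat\En_B(f_l))_l$ by at most $Ck\ell$. We may thus assume that all cells are grid intervals.

\emph{Step 2: comparison on each interval.} For a grid interval $J$, define
\[
Q_J(f)=\int_{I\subset J}f(I)^2\,\nu(dI),\qquad R_J(f)=\sum_{D\subset J}f(D)^2,
\]
where $D$ runs over the dyadic blocks of gaps. Define $\hat Q_J$ from $\hat\nu$ in the same way. These are quadratic forms in the increments of $f$ over the gaps in $J$, and $R_J$ is positive definite.

A cell is a disjoint union of at most $2\log_2M$ dyadic blocks, and different cells of one subject use different blocks. Each subject therefore contributes at most $2(\log_2M)R_J$ to $\hat Q_J$. By \eqref{eq:tropp} and a union bound over at most $M^2$ intervals, with probability at least $1-\alpha/2$,
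\begin{equation}\label{eq:QJ}
Q_J\le2\hat Q_J+C\ell^2R_J\qquad\text{for all }J .
\end{equation}
Moreover, $\sum_lR_J(f_l)\le\sum_{D\subset J}B(D)^2\le C\ell B(J)^2$.

\emph{Step 3: the weight $1/B$.} Let $r_0=\lceil\log_2(2nk)\rceil$. For $0\le r\le r_0$ and integers $j\ge0$, let $J_{rj}$ be the possibly empty interval spanned by the grid points $x$ with $j2^{-r}\le B(x)\le(j+2)2^{-r}$. Then $B(J_{rj})\le2^{1-r}$. For given $r$, a nonempty grid interval $I$ lies in at most two of the $J_{rj}$. It lies in at least one if $B(I)\le2^{-r}$.

Put $\omega(I)=\sum_{r,j}2^r\1(I\subset J_{rj})$. It follows that $\omega(I)\le8/B(I)$ always, and that $\omega(I)\ge1/(2B(I))$ if $B(I)>2^{-r_0}$. The remaining cells contribute at most one to $\sum_l\En_B(f_l)$, because $\nu$ has mass at most $2nk$. Apart from this contribution, \eqref{eq:QJ} bounds $\En_B(f_l)$ by
\[
2\sum_{r,j}2^rQ_{J_{rj}}(f_l)\le32\,\hat\En_B(f_l)+C\ell^2\sum_{r,j}2^rR_{J_{rj}}(f_l).
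\]
Summed over $l$, the last term is at most $C\ell^3\sum_{r,j}2^rB(J_{rj})^2\le C\ell^4$. This proves \eqref{eq:compare}. $\square$

\section{Proofs of the examples}

The \emph{tent} on an interval $J$ is the function $x\mapsto\operatorname{dist}(x,J^c)$. Its integral is $|J|^2/4$. Tents on disjoint intervals form a hypercube with $B=F_0$.

\subsection{Proofs for current status data}

\noindent\textsc{Proof of Theorem~\ref{thm:cs}:}
In this design, $\En_B(f)=\int f^2/\{B(1-B)\}\,d\pi$ whenever $f(0)=f(1)=0$. The tent on $J$ therefore has $\En_{F_0}\le e(J)$. Hence $\rho\ge\rcs/4$, and Theorem~\ref{thm:main}(i) gives the lower bound.

Cutting each interval of a family into $j$ equal parts divides $\sum|J|^2$ by $j$ and divides $\sum e(J)^2$ by at least $j^4$. Applied to $(1/3,2/3)$ with $j=\lceil\sqrt n\rceil$, this gives $\rcs\ge1/(18\sqrt n)$. For the upper bound, it now suffices to show that (M1)--(M4) and \eqref{eq:fail} imply $\eps\le CL\rcs$. This statement replaces Lemma~\ref{lem:round}, and the proofs of the upper bounds then hold with $\rcs$ in place of $\kappa\rho\log n$.

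Let $\chi_l^\pm=2\psi_{(1\pm s_l)/2}$. By (M3), either $N^{-1}\sum_l\chi_l^+(x_l)$ or $-N^{-1}\sum_l\chi_l^-(x_l)$ is at least $3\eps/8$. We treat the first case. The second is the same with left and right interchanged.

Put $h_l=\chi_l^+(x_l)$ and consider only the indices with $h_l\ge\eps/8\ge1/N$. Over these, $N^{-1}\sum h_l\ge\eps/4$. By (M1), $x_l+h_l\le1$ and $\chi_l^+(y)\ge h_l-(y-x_l)$ for $y\ge x_l$.

Go through the intervals $[x_l,x_l+h_l]$ in order of decreasing length, and select each one that is disjoint from those already selected. For every index $j$ there is a selected $l$ with $h_j\le h_l$ and $|x_j-x_l|\le h_l$. A given $l$ serves at most $2Nh_l+1\le3Nh_l$ indices. Hence the selected indices satisfy $\sum h_l^2\ge\eps/12$. The open middle thirds $J_l$ of the selected intervals are disjoint and interior, and
\[
\sum_l|J_l|^2\ge\eps/108,\qquad\chi_l^+\ge|J_l|\ \text{ on }J_l .
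\]

Let $D=B-F_0$ and $c\in J_l$. Then $B(c)\{1-B(c)\}\le c(1-c)+|D(c)|$ and $c(1-c)\ge|J_l|/2$. Considering separately the cases $|D(c)|\le c(1-c)$ and $|D(c)|>c(1-c)$, we obtain
\[
\frac{|J_l|^2}{c(1-c)}\le8\,\frac{\{\chi_l^+(c)/2\}^2+D(c)^2}{B(c)\{1-B(c)\}} .
\]
Integrate over $J_l$ with respect to $\pi$. Apply Lemma~\ref{lem:energy} to the sets $A_l=\{(0,c],(c,1]:c\in J_l\}$, once with the multipliers $(1+s_l)/2$ and once with all multipliers equal to $1$. This gives $\sum_le(J_l)^2\le(16\Lambda)^2$. Cutting each $J_l$ into $\lceil4\sqrt\Lambda\rceil$ parts yields
\[
\eps\le108\lceil4\sqrt\Lambda\rceil\,\rcs\le CL\rcs .\qquad\square
\]

\noindent\textsc{Proof of Corollary~\ref{cor:kg}:}
Put $w(c)=c^{-1}(1-c)^{\beta-2}$. On an interior interval, $w$ varies by a bounded factor. Hence
\[
|J|^2\asymp\{e(J)/n\}^{2/5}\Big(\int_Jw^{-1/2}\Big)^{4/5}.
\]
An interior interval that meets $(1-\tau,1)$ lies in $(1-2\tau,1)$. H\"older's inequality therefore gives
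\[
\rcs\lesssim\tau^2+n^{-2/5}\Big(\int_0^{1-\tau}w^{-1/2}\Big)^{4/5}.
\]
Take $\tau=0$ if $\beta<4$, and $\tau=n^{-1/(1+\beta)}$ if $\beta>4$. For the lower bounds, cut $(1/3,2/3)$ into intervals whose length is a small multiple of $n^{-2/5}$, or use the single interval $(1-2\tau,1-\tau)$ with $\tau$ a small multiple of $n^{-1/(1+\beta)}$. $\square$

\subsection{Proofs for two inspections}

\noindent\textsc{Proof of Proposition~\ref{prop:two}:}
The densities of $U$ and $V$ are bounded above, and their sum is bounded away from zero.

\emph{Lower bounds.} Cut $(1/3,2/3)$ into intervals of length $w$. For $\beta>0$, each tent satisfies
\[
\En_{F_0}(\phi)\lesssim nw^3+nw\int_0^1\min(t,w)^2\,t^{-1-\beta}\,dt\lesssim nw^{3-\beta}.
\]
For $\beta=0$ the bound is $nw^3\log(1/w)$. The hypercube has size $w/12$. Its cost is at most one when $w$ is a small multiple of $n^{-2/(5-2\beta)}$, or of $(n\log n)^{-2/5}$ if $\beta=0$. The bound $\rho\gtrsim n^{-1/2}$ is in Lemma~\ref{lem:scale}.

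For estimation, halve the tents and take $w\asymp n^{-1/(3-\beta)}$. Adjacent vertices then have bounded Kullback--Leibler divergence, and Assouad's lemma gives risk at least of order $w$.

\emph{Upper bounds.} Take a hypercube of cost at most one. The two outer cells give $\En_B(f)\gtrsim n\int f^2$ whenever $f(0)=f(1)=0$. Hence $d(B,F_0)\lesssim n^{-1/2}$.

Let $S_l=\{\phi_l>0\}$, $w_l=|S_l|$ and $h_l=\sup\phi_l$, and discard indices with $w_l=0$. By (H2), $\sum_lw_l\le1$ and $\sum_lh_l\le1$. Define the maximal function
\[
B^*(x)=\sup_{t>0}\,t^{-1}B\big((x-t,x+t]\cap(0,1]\big)\ge1 .
\]
By the Hardy--Littlewood weak-type inequality, $\int_0^1(B^*)^p$ is bounded uniformly in $B$ for each $p<1$.

We claim that, for $0<\gamma\le1$,
\begin{equation}\label{eq:frac}
\En_B(\phi_l)\gtrsim n\,w_l^{1-\beta-\gamma}\int\phi_l^2\,(B^*)^{-\gamma}.
\end{equation}
If $w_l>1/4$, this follows from the outer cells. Otherwise, for each $x\in S_l$, the points $y\in(0,1)\setminus S_l$ with $|y-x|<2w_l$ form a set of measure at least $w_l$. The cell between $x$ and such a $y$ has $B$-mass at most $\min\{1,2w_lB^*(x)\}\le\{2w_lB^*(x)\}^\gamma$. The density of the schedule $\{x,y\}$ is at least a multiple of $w_l^{-\beta}$. Integrating over these pairs proves \eqref{eq:frac}.

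If $\beta<1/2$, take $\gamma=1$ and $t=2/(5-2\beta)$. If $\beta>1/2$, take $\gamma=3/2-\beta$ and $t=1/2$. In both cases, $p=\gamma t/(1-t)<1$. H\"older's inequality and \eqref{eq:frac} give
\[
\int\phi_l\lesssim n^{-t}\,\{\En_B(\phi_l)^2\}^{t/2}\;w_l^{(\beta+\gamma-1)t}\;h_l^{1-2t}\,\Big(\int_{S_l}(B^*)^p\Big)^{1-t}.
\]
The four exponents $t/2$, $(\beta+\gamma-1)t$, $1-2t$ and $1-t$ are nonnegative and sum to one. Each of the four quantities raised to these exponents has a bounded sum over $l$. A second application of H\"older's inequality gives $\sum_l\int\phi_l\lesssim n^{-t}$. $\square$

\end{document}
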